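\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Large Gaussian Tensors of Order at Least Three Have Nonzero Complementarity Degree with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study complementarity problems whose leading tensor has independent standard normal entries, when the order is fixed and the dimension tends to infinity. Such a tensor is almost surely an $R_0$ tensor, so it has a topological degree. For every order at least three, we prove that the total variation distance between the law of the degree and its shift by one tends to zero. In particular, the absolute value of the degree tends to infinity in probability. Hence, with probability tending to one, the polynomial complementarity problem has a nonempty compact solution set for all lower-order terms simultaneously. The condition on the order is sharp: a Gaussian matrix has degree zero with probability tending to one.
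\end{abstract}

\section{Introduction}
Existence theorems for the tensor complementarity problem (TCP) usually assume that the tensor is structured, for example strictly copositive, a $P$ tensor, an $R$ tensor or exceptionally regular \cite{SQ,WHB}. Gowda \cite{Gowda} attached an integer degree to every $R_0$ tensor. He proved that a nonzero degree makes the polynomial complementarity problem solvable for all lower-order terms, and that $R$ tensors have degree one. The $R_0$ property is generic \cite{Hieu}, and so is finiteness of the solution set \cite{PN}. These results do not decide whether a typical problem has a solution.

For random data, Chen and Fukushima \cite{CF} introduced expected residual minimization. Extending \cite{FCF}, Che, Qi and Wei \cite{CQW} characterized the stochastic $R_0$ tensors by the nonemptiness and boundedness of its solution sets. A minimizer, however, need not solve any realization of the problem. At the end of \cite{CQW} they recall Gowda's degree, introduce the stochastic polynomial complementarity problem (SPCP), and ask how it is related to the stochastic TCP given by its leading tensor. They quote the value one for the degree of an $R_0$ tensor, whereas Gowda's statement concerns $R$ tensors. This leads to the question studied here: what is the degree of a random $R_0$ tensor, and does it make the realizations of the SPCP solvable?

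For tensors with independent standard normal entries, of fixed order $N$ and large dimension, the contributions are as follows.
\begin{enumerate}[(1)]
\item If $N\geq3$, the law of the degree is asymptotically invariant under shifts. Thus the degree leaves every bounded set and is asymptotically equidistributed modulo every fixed integer.
\item If $N\geq3$, then with probability tending to one the leading tensor alone guarantees a nonempty compact solution set, whatever the lower-order terms are.
\item If $N=2$, both conclusions fail. So order three is the exact threshold.
\end{enumerate}

The closest earlier results concern equations without sign constraints. Shub and Smale \cite{SS} computed the expected number of real zeros, Subag \cite{Subag} proved concentration by a second moment argument, and Montanari and Subag \cite{MS} studied algorithms. Sign constraints bring two new difficulties. Typical nonnegative vectors are positively correlated, which obstructs the plain second moment method. For linear models, the resulting gap between typical and expected counts was analysed by the replica method in \cite{Ros}. Moreover, the degree is a signed count, so even exponentially many solutions could cancel.

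The proof uses several known ideas: comparison with a planted model \cite{AC}, conditioning on a common mean field \cite{DS}, decorrelation by weak Gaussian observations \cite{Eldan,EM}, and comparison of an integer variable with its shift by means of moves that change it by one \cite{RR}.

Throughout, $T_{N,n}$ is the space of real tensors of order $N$ and dimension $n$, and $d=N-1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $u=u^+-u^-$ for the decomposition into positive and negative parts. The norm of $\A$ as a $d$-linear map is $\|\A\|\leq|\A|$. The density of the centred normal law with covariance $\tau^2$ times the identity is $\varphi_\tau$. Positive constants $C,c$ may change from line to line and never depend on $n$. ``With high probability'' means with probability tending to one as $n\to\infty$.

Section 2 states the results. Section 3 shows that the homogeneous problem has exponentially many approximate solutions. Section 4 uses them to prove the main theorem. Section 5 lists some open questions.

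\section{Stochastic polynomial complementarity problems}
For $\A\in T_{N,n}$, put $(\A x^d)_i=\sum a_{ii_1\dots i_d}x_{i_1}\cdots x_{i_d}$. Given a continuous map $p:\R^n_+\to\R^n$, consider the problem
\begin{equation}\label{cp}
x\geq0,\qquad \A x^d+p(x)\geq0,\qquad x^\top(\A x^d+p(x))=0.
\end{equation}
For $p\equiv q$ this is ${\rm TCP}(\A,q)$. The SPCP is the case where $\A$ is random and $p$ is a random polynomial map of degree less than $d$. The tensor $\A$ is an $R_0$ tensor if ${\rm TCP}(\A,0)$ has only the zero solution, and a $Q$ tensor if ${\rm TCP}(\A,q)$ is solvable for all $q$.

For an $R_0$ tensor, $\deg\A$ is the Brouwer degree of
$$M_\A(u)=\A(u^+)^d-u^-$$
at its only zero $u=0$. It is unchanged by positive scaling of $\A$. It equals the degree of $\min(x,\A x^d)$ used in \cite{Gowda}, since for generic $q$ both count the solutions of ${\rm TCP}(\A,q)$ with the signs of their principal Jacobian minors.

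We call $\A$ \emph{Gaussian} if its entries are independent standard normal variables. The tensors that are not $R_0$ form a semialgebraic set of positive codimension, so a Gaussian tensor is almost surely $R_0$. We use the standard bound $\PP\{\|\A\|>C\sqrt n+t\}\leq e^{-t^2/2}$.

\begin{theorem}\label{main}
Fix $N\geq3$ and let $\A\in T_{N,n}$ be Gaussian. Then
$$\lim_{n\to\infty}\ \sum_{k\in\mathbb Z}\big|\PP\{\deg\A=k+1\}-\PP\{\deg\A=k\}\big|=0.$$
Consequently $\sup_k\PP\{\deg\A=k\}\to0$, and $\deg\A$ is asymptotically uniform modulo every fixed positive integer.
\end{theorem}

\begin{corollary}
Fix $N\geq3$. With high probability, a Gaussian $\A\in T_{N,n}$ has the following property: for every continuous $p$ with $|p(x)|=o(|x|^d)$ as $|x|\to\infty$, the solution set of \eqref{cp} is nonempty and compact. In particular, $\A$ is a $Q$ tensor.
\end{corollary}
\begin{proof}
We use the homotopy argument of \cite{Gowda}. The zeros of $M_\A(u)+tp(u^+)$, $0\leq t\leq1$, form a bounded set. Otherwise a limit of the vectors $u^+/|u^+|$ would solve ${\rm TCP}(\A,0)$. If $\deg\A\neq0$, there is therefore a zero for $t=1$. The solutions of \eqref{cp} are the positive parts of these zeros.
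\end{proof}

The lower-order terms of an SPCP may thus have any law, and may depend on the leading tensor. Matrices behave in the opposite way.

\begin{proposition}
A Gaussian matrix $A$ is a $Q$ matrix with probability at most $Ce^{-cn}$. Hence $\deg A=0$ with high probability.
\end{proposition}
\begin{proof}
Let $q$ be an independent Gaussian vector and $M=[A\ q]$. For $J\subset\{1,\dots,n\}$, let $y$ be the unit vector supported on $J\cup\{n+1\}$ with $y_{n+1}>0$ and $(My)_J=0$. Put $w=My$. Almost surely, a solution with support $J$ exists exactly when $y,w\geq0$. The vector $y$ is uniform on a hemisphere and $w_{J^c}$ is an independent Gaussian vector, so this event has probability $2^{-n}$.

Condition on it, and let $n/4\leq|J|\leq3n/4$. Outside an exponentially small event, $(\mathbf 1^\top w)(\mathbf 1^\top y)\geq2c\,n^{3/2}$. Given $(y,w)$, the law of $M_0=M-wy^\top$ is invariant under left multiplication by $O(J)\times O(J^c)$, and $\|M_0\|\leq\|M\|$. By concentration on spheres, the event that $\|M_0\|\leq3\sqrt n$ and $|\mathbf 1^\top M_0\mathbf 1|>c\,n^{3/2}$ is also exponentially small. Outside these events, either $\|M\|>3\sqrt n$ or $\mathbf 1^\top M\mathbf 1\geq c\,n^{3/2}$.

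These last two events do not depend on $J$, and their unconditional probabilities are exponentially small. Summing over $J$ completes the proof, since the excluded sets $J$ form an exponentially small fraction of all sets.
\end{proof}

We now introduce the objects used to prove Theorem \ref{main}. For nonempty $J$, the \emph{stratum} $Z_J$ consists of the \emph{states} $z=(x,w)$ with
$$x,w\geq0,\qquad |x|=1,\qquad x_{J^c}=0,\qquad w_J=0.$$
It has dimension $n-1$. The coordinates of $x_J$ and $w_{J^c}$ are called \emph{free}. Put $\Psi_\A(z)=\A x^d-w$. Then $\A$ is $R_0$ exactly when $\Psi_\A$ has no zero.

On the disjoint union of the strata, define
$$d\nu=v_J\,1_{\{|w|\leq C_0\sqrt n\}}\,dx\,dw,\qquad v_J=(d|J|/e)^{|J|/2},\qquad W_\tau(\A)=\int\varphi_\tau(\Psi_\A)\,d\nu .$$
Here $dx$ is surface measure, and $C_0$ is a large constant such that $\|\A\|\leq C_0\sqrt n/2$ with high probability. The total mass $\bar\nu$ lies between $c^n$ and $C^n$. The factor $v_J$ is the typical size of the Jacobian, so $W_\tau$ measures the number of approximate zeros.

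\begin{lemma}\label{conc}
For fixed $0<\tau\leq1$ there are numbers $\Sigma_n(\tau)$, with $\limsup_n\Sigma_n(\tau)$ bounded above independently of $\tau$, such that for Gaussian $\A$ and each $t>0$,
$$\PP\{|n^{-1}\log W_\tau(\A)-\Sigma_n(\tau)|>t\}\leq2e^{-c(t,\tau)n}.$$
\end{lemma}
\begin{proof}
Let $S^2=-2\tau^2\log\int e^{-|\Psi_\A|^2/2\tau^2}d\nu/\bar\nu$. By nonnegativity of relative entropy, the mean of $|\Psi_\A|^2$ under the normalized integrand is at most $S^2$. Differentiation then shows that $S$ is a $1$-Lipschitz function of $\A$. Its median is $O(\sqrt n)$, so Gaussian concentration applies. The upper bound follows from $\E W_\tau\leq\bar\nu$.
\end{proof}

\section{Approximate solutions for Gaussian tensors}
\subsection{A scalar inequality}
For $0\leq\rho<1$, let
$$G(\rho)=\frac{1+\frac2\pi\arcsin\rho}{\sqrt{1-\rho^2}}=\frac2\pi\int_0^\infty\!\!\int_0^\infty e^{-(s^2+t^2)/2+\rho st}\,ds\,dt.$$
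For $0\leq\Gamma<1$, put $D_c=1-(1-c^2)\Gamma^2$ and
$$H_\rho(\Gamma)=\frac12\sum_{c\in\{1/2,1\}}\log\frac{1+\sqrt{G(\rho)G(c^2\Gamma/D_c)}}{2\sqrt{D_c}}.$$
The function $G$ is increasing and log-convex. Hence $H_\rho$ is increasing and convex. With $\ell(k)=0.865k-0.0379$, $\Gamma=\Gamma(a,k)=1-(1-a)(1+k)$ and $\beta>0$, define
$$\Theta(a,k)=\frac{\beta-1-\log\beta-\beta\rho\sqrt a}{2}+H_\rho(\Gamma)+\ell(k)\frac{\Gamma}{1+\Gamma}.$$

\begin{lemma}\label{scalar}
Let $a<1$, and let $k$ be a random variable in $[0.11,0.71]$ with $\Gamma(a,k)\geq0$ and mean $\bar k$. Suppose that either $\bar k=0.21$, or $\bar k\leq0.21$ and $a\geq0.41$. Then $\E\,\Theta(a,k)\leq-0.001$, where $(\rho,\beta)$ is taken from the table below if $a\leq0.97$, and equals $(\sqrt a,1/(1-a))$ otherwise.
\end{lemma}
\begin{proof}
The hypotheses imply $a\geq21/121$. The last term of $\Theta$ is concave in $k$.

If $a\leq0.49$, then $\Theta$ itself is concave in $k$. To see this, note that $\Gamma\leq0.44$. On $[0,0.44]$, the first two derivatives of $\log G(\Gamma)$ are at most $1.26$ and $2.23$. Those of $\log G(\Gamma/(4-3\Gamma^2))$ are at most $0.31$ and $0.83$. The second derivative of $-\frac12\log D_{1/2}$ is at most $1.18$. The first two derivatives of $s\mapsto\log(1+\sqrt{G(\rho)}e^{s/2})$ are at most $1/2$ and $1/16$. Therefore $H_\rho''\leq1.5$. Since $(1-a)(1+\Gamma)^2\leq(1-\Gamma)(1+\Gamma)^2/1.11\leq1.07$, we obtain
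$$\partial_k^2\Theta\leq(1-a)\big[1.5(1-a)-1.73(1+\Gamma)^{-2}\big]<0.$$

In the first three rows of the table, put $U=\Theta$. In the other rows, obtain $U$ from $\Theta$ by replacing $H_\rho(\Gamma(a,k))$ with its linear interpolant between $k=0.11$ and $k=0.71$. In every row, Jensen's inequality gives $\E\,\Theta\leq U(a,\bar k)$. The table lists the values of the elementary function $10^4U$ at the corners, to within two units.
\begin{center}
\begin{tabular}{c|cc|rr|rr}
&&&\multicolumn{2}{c|}{$\bar k=0.11$}&\multicolumn{2}{c}{$\bar k=0.21$}\\
range of $a$&$\rho$&$\beta$&left&right&left&right\\\hline
$[21/121,0.30]$&0.48&1.31&&&$-39$&$-35$\\
$[0.30,0.41]$&0.62&1.58&&&$-42$&$-57$\\
$[0.41,0.49]$&0.70&1.87&$-78$&$-121$&$-83$&$-90$\\
$[0.49,0.60]$&0.77&2.28&$-138$&$-175$&$-59$&$-58$\\
$[0.60,0.70]$&0.84&3.08&$-211$&$-242$&$-97$&$-96$\\
$[0.70,0.79]$&0.89&4.3&$-261$&$-271$&$-118$&$-101$\\
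$[0.79,0.86]$&0.93&6.6&$-265$&$-311$&$-98$&$-121$\\
$[0.86,0.92]$&0.96&10.5&$-233$&$-279$&$-46$&$-68$\\
$[0.92,0.95]$&0.975&17.5&$-293$&$-338$&$-85$&$-115$\\
$[0.95,0.97]$&0.985&29&$-274$&$-371$&$-53$&$-138$
\end{tabular}
\end{center}
All corner values of $U$ are below $-0.003$. The first two terms of $U$ are convex in each variable separately. The last term has second derivative at least $-0.43$ in $a$, and, when $a\geq0.41$, at least $-0.67$ in $\bar k$. Thus $U$ exceeds its largest corner value by at most $(0.43\cdot0.127^2+0.67\cdot0.1^2)/8<0.002$.

Finally, let $v=1-a\leq0.03$. Put $X_c=(1+k)(1+\Gamma)(1-(1-c^2)^2\Gamma^2)$ and $y=X_c^{1/4}/\sqrt{D_c}$. Then $1-(c^2\Gamma/D_c)^2=vX_c/D_c^2$. Using $\arccos s\geq\sqrt{1-s^2}$ and the arithmetic--geometric mean inequality, we get
$$\sqrt v\,\frac{1+\sqrt{G(\rho)G(c^2\Gamma/D_c)}}{2\sqrt{D_c}}
\leq X_c^{-1/4}\Big[1+\frac{\sqrt v}2\Big(y-\frac{1+y^2}\pi\Big)\Big]\leq X_c^{-1/4}(1+0.234\sqrt v).$$
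Here $\Gamma\geq0.94$, so $(1+\Gamma)^2(1-9\Gamma^2/16)\geq7/4$. It follows that
$$\Theta\leq-\tfrac14\log(1+k)+\tfrac12\ell(k)-\tfrac18\log\tfrac74+0.234\sqrt{0.03}.$$
Replace the first term by its chord on $[0.11,0.71]$. The resulting affine function is increasing, and its value at $0.21$ is below $-0.0015$.
\end{proof}

\subsection{A lower bound for $W_\tau$}
\begin{theorem}\label{many}
Let $N\geq3$ and $\theta=1/50$. For all sufficiently small $\tau>0$, $\liminf_n\Sigma_n(\tau)\geq\theta$.
\end{theorem}
\begin{proof}
We plant an approximate solution one equation at a time. At each step we leave untouched the value of the new equation in the direction of the current posterior mean. This keeps the planted law close to the Gaussian law.

\emph{Step 1: the planted law.} For $u\in\R^n$, put $x=u^+/|u^+|$. Let $\mu_0$ be the standard normal law conditioned on $\sum x_i\geq0.563\sqrt n$. This event has probability $1-O(e^{-cn})$, because $0.563<\pi^{-1/2}$. Under $\PP_0$, let $F_t(x)=(\A x^d)_t$ with $\A$ Gaussian, and let $Y_1,\dots,Y_n$ be independent Gaussian vectors. Divide $\{1,\dots,n\}$ into consecutive blocks of lengths between $n^{1/4}$ and $3n^{1/4}$.

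Starting from $L_0=1$, we define positive functions $L_t(u)$ and put
$$\bar L_t=\int L_t\,d\mu_0,\qquad \mu_t=L_t\mu_0/\bar L_t,\qquad m_t=\int x\,d\mu_t.$$
Note that $|m_t|\geq0.563$. Let $e_t=m_{t-1}/|m_{t-1}|$ and $b_t=F_t(e_t)$, and write
$$F_t(x)=\ip x{e_t}^db_t+(1-\ip x{e_t}^{2d})^{1/2}f_t(x).$$
Given the past, the field $f_t$ has standard normal values and is independent of $b_t$.

Let $q_t$ be the value of $|m|^2$ just before the block containing $t$, rounded down to a multiple of $1/n$. Set
$$k_t=\frac{q_t^2}{1-q_t^2},\qquad s_t^2=1-q_t^d,\qquad y_t=\frac{q_t^{d/2}b_t}{s_t},\qquad \alpha_t^2=1-\frac{\tau^2}{s_t^2}.$$
Let $c_t=1$ if $b_t>0$ and $c_t=1/2$ otherwise. Let $T_t(u)$ be $c_tu_t^--y_t$, truncated at $\pm\log\log n$. Define
$$\frac{L_t(u)}{L_{t-1}(u)}=\frac{\varphi_{\tau/s_t}(f_t(x)-\alpha_tT_t(u))}{\varphi_1(f_t(x))}\,\exp\big(n^{-1/4}\ip x{Y_t}-\tfrac12n^{-1/2}\big).$$
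We \emph{stop} at the first block end $t<n$ at which
$$|m_t|^4>0.41\qquad\text{or}\qquad\sum_{s\leq t}(k_s-0.11)>0.1n,$$
and keep $L$ constant afterwards. Let $t_*$ be this time, with $t_*=n$ if we never stop. For $t\leq t_*$ we have $k_t\in[0.11,0.71]$.

Each factor has mean one given $b_t$ and the past. So $d\PP_1=L_n(u)\,d\mu_0\,d\PP_0$ is a probability law. Under it, $\mu_t$ is the posterior law of $u$ given the first $t$ equations and vectors $Y_s$. The $b_t$ are independent standard normal variables, independent of $u$. For $t\leq t_*$, the variable $f_t(x)-\alpha_tT_t(u)$ is fresh normal noise of variance $\tau^2/s_t^2$.

\emph{Step 2: the relative entropy is $o(n)$.} Let $S_t$ be the covariance matrix of $x$ under $\mu_{t-1}$. The best linear estimate of $x$ from $Y_t$ reduces the mean square error by at least $\frac12n^{-1/2}|S_t|^2$. Since $m_t$ is a martingale in the unit ball, $\E_1\sum_{t\leq t_*}|S_t|^2\leq2\sqrt n$.

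For independent $x,x'$ from $\mu_{t-1}$, both $\ip x{x'}$ and $\ip x{m_{t-1}}$ have mean $|m_{t-1}|^2$ and variance at most $3|S_t|$. The correlation of $f_t(x)$ and $f_t(x')$ is
$$\Gamma_t(x,x')=\frac{\ip x{x'}^d-\ip x{e_t}^d\ip{x'}{e_t}^d}{\sqrt{(1-\ip x{e_t}^{2d})(1-\ip{x'}{e_t}^{2d})}}.$$
The mean square change of $m_t$ within a block is $O(n^{-3/4})$ on average, and $q_t$ is bounded away from one for $t\leq t_*$. By H\"older's inequality,
\begin{equation}\label{pure}
\E_1\sum_{t\leq t_*}\Big(|\ip x{e_t}^2-q_t|+\iint|\Gamma_t|\,d\mu_{t-1}d\mu_{t-1}\Big)=O(n^{7/8}).
\end{equation}

Let
\begin{equation}\label{mehler}
K_\Gamma(T,T')=(1-\Gamma^2)^{-1/2}\exp\frac{2\Gamma TT'-\Gamma^2(T^2+T'^2)}{2(1-\Gamma^2)}
\end{equation}
be the Mehler kernel. The first factor of $L_t/L_{t-1}$ is $K_{\alpha_t}(T_t,f_t(x))$. By the semigroup property, the product of the step factors of $u$ and $u'$ has $\PP_0$-mean
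\begin{equation}\label{pair}
K_{\alpha_t^2\Gamma_t(x,x')}(T_t(u),T_t(u'))\,e^{\ip x{x'}/\sqrt n},
\end{equation}
given $b_t$ and the past. Because of the truncation, this is at most $1+n^{o(1)}(|\Gamma_t|+n^{-1/2})$. Bound the relative entropy of each step by its $\chi^2$ divergence and use \eqref{pure}. The relative entropy of the data under $\PP_1$ with respect to $\PP_0$ is then $o(n)$.

\emph{Step 3: with high $\PP_1$-probability we never stop.} Put $\sigma_t=1_{\{u_t>0\}}$. Call $u$ \emph{typical} if the following hold.
\begin{enumerate}[(a)]
\item In every block, the averages of $1_{\{b_t>0\}}$, $\sigma_t$, $\sigma_t1_{\{b_t>0\}}$, $(u_t^\pm)^2$, $(c_tu_t^-)^2$, $b_t^2$ and $b_tc_tu_t^-$ are within $n^{-1/100}$ of their Gaussian means.
\item $\sum_t((|u_t|+|b_t|-\log\log n)^+)^2\leq n/\log n$. Thus the truncation changes $(T_t)$ by $o(\sqrt n)$.
\item $\sum_{t\leq t_*}|\ip x{e_t}^2-q_t|\leq n^{99/100}$.
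\end{enumerate}
By \eqref{pure}, Bernstein's inequality and Markov's inequality, with high $\PP_1$-probability the atypical vectors have $\mu_n$-mass at most $n^{-1/10}$. Also $\PP_1\{\bar L_n<e^{-\sqrt n}\}\leq e^{-\sqrt n}$.

The mean of $\ip x{x'}$ under $\mu_n\otimes\mu_n$ is $|m_n|^2$. Hence there is a multiple $R\geq|m_n|^2-2n^{-1/100}$ of $1/n$ such that the set $E_R$ of typical pairs with $\ip x{x'}\in[R,R+1/n]$ has mass at least $n^{-2}$. Since $|m_n|\geq\int\ip x{e_t}\,d\mu_n$, condition (c) gives $\sum_{t\leq t_*}(q_t-R)^+=O(n^{99/100})$.

There are $e^{o(n)}$ possible values of $(t_*,(q_t)_{t\leq t_*},R)$. Fix one that has these properties and corresponds to stopping, and let $O$ be the event that $t_*$ and $(q_t)$ take these values. The $\PP_1$-probability of the situation just described is at most $n^2e^{\sqrt n}$ times
\begin{equation}\label{second}
\E_0\Big[1_O\iint_{E_R}L_n(u)L_n(u')\,d\mu_0\,d\mu_0\Big].
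\end{equation}
We show that \eqref{second} is exponentially small.

Condition on $(b_t)$. For fixed $u,u'$, the product $L_t(u)L_t(u')$ divided by the product of the means \eqref{pair} is a martingale. So we may replace $L_n(u)L_n(u')$ by an upper bound for that product on $O\cap E_R$. By typicality, at a cost $e^{o(n)}$ we may replace $q_t$ by $\min(q_t,R)$, replace $\alpha_t^2\Gamma_t(x,x')$ by
$$\gamma_t=\alpha_t^2\,\frac{R^d-q_t^d}{1-q_t^d}\in[0,1-\tau^2],$$
and then remove the truncation. For $t>t_*$, put $\gamma_t=0$ and redefine $k_t=0.11$.

Let $a=\min(R^2,1-\tau^2/2)$. Convexity of $s\mapsto s^{d/2}$ and the bound $\gamma_t\leq1-\tau^2$ give $\gamma_t\leq\Gamma(a,k_t)$. Next,
$$K_\gamma(w-y,w'-y)=K_\gamma(w,w')\exp\Big(\frac\gamma{1+\gamma}\big(y^2-y(w+w')\big)\Big).$$
For typical pairs, the block average of $y_t^2-y_tc_t(u_t^-+u_t'^-)$ is, up to $o(1)$,
\begin{equation}\label{ell}
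\kappa-\frac{\sqrt\kappa}{2\pi}\leq\ell(k_t),\qquad\text{where }\kappa=\frac{q_t^d}{1-q_t^d}\leq k_t.
\end{equation}
The inequality holds because the left side is convex, vanishes at $0$, and lies below $\ell$ at $0.11$ and $0.71$.

It remains to integrate $\prod_tK_{\gamma_t}(c_tu_t^-,c_tu_t'^-)$. Take $\rho,\beta$ from Lemma \ref{scalar} and insert at coordinate $t$ the factor
$$\lambda_t^{\sigma_t+\sigma_t'-1}\exp\Big(\beta\rho\,u_t^+u_t'^+-\frac{\beta-1}2\big((u_t^+)^2+(u_t'^+)^2\big)\Big).$$
Here $\lambda_t$ depends only on the block and on $c_t$, and $|\log\lambda_t|$ is bounded. On $E_R$, the product of these factors is $\exp(\frac n2(1-\beta+\beta\rho R)+o(n))$. The Gaussian integral at one coordinate, split according to the four sign patterns, equals
$$\frac14\Big[\frac{\lambda G(\rho)}{\beta\sqrt{1-\gamma^2}}+\frac2{\sqrt{\beta D_c}}+\frac{\sqrt{1-\gamma^2}\,G(c^2\gamma/D_c)}{\lambda D_c}\Big],$$
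with $D_c$ evaluated at $\gamma$. For the minimizing $\lambda$ it equals $(1+\sqrt{G(\rho)G(c^2\gamma/D_c)})/(2\sqrt{\beta D_c})$. By monotonicity in $\gamma$, \eqref{second} is therefore at most
$$\exp\Big(\sum_{t=1}^n\Theta(a,k_t)+o(n)\Big).$$
The stopping rule gives the hypotheses of Lemma \ref{scalar} for the empirical law of $(k_t)$, up to errors $o(1)$. So the bound is at most $e^{-0.001n+o(n)}$, as required.

\emph{Step 4: counting.} Suppose that $t_*=n$. Send $u$ to the state $z=(x,w)$ with $w_t=s_tc_tu_t^-$. With high $\PP_1$-probability the planted $u$ is typical, and the product of its $Y$-factors is $e^{o(n)}$. Moreover, the vector $g$ with $g_t=s_t(f_t(x)-\alpha_tT_t)$ satisfies
$$|g|\leq2\tau\sqrt n,\qquad |\Psi_\A(z)-g|\leq C\tau^2\sqrt n.$$
Hence, with high probability, the vectors with these properties have $\mu_n$-mass at least $1/2$.

For such vectors, \eqref{ell} gives $n^{-1}\sum f_t(x)^2\leq\frac5{16}+\ell(0.21)+C\tau$, and
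$$\varphi_\tau(\Psi_\A(z))\geq e^{-C\tau n}L_n(u)\prod_t\frac{\varphi_1(f_t(x))}{s_t}.$$
The density of $\nu$ with respect to the image of the standard normal law is
$$e^{o(n)}\,2^n(\pi d/2)^{n/4}\prod_{t:\,u_t<0}\frac{s_tc_t}{2\varphi_1(u_t)}.$$
Multiply these expressions, and use $s_t\leq1$ and $\bar L_n\geq e^{-\sqrt n}$. We obtain
$$\frac1n\log W_\tau(\A)\geq\frac14\log\frac d2+\frac14-\frac5{32}-\frac{\ell(0.21)}2-C\tau\geq0.0218-C\tau.$$
Thus, for small $\tau$, the event $W_\tau\geq e^{\theta n}$ has high $\PP_1$-probability. By Step 2 its $\PP_0$-probability is at least $e^{-o(n)}$. Lemma \ref{conc} completes the proof.
\end{proof}

\section{The degree of Gaussian $R_0$ tensors}
The degree changes only on the hypersurface of tensors that are not $R_0$. We show that exponentially many almost flat pieces of this hypersurface pass very close to a Gaussian tensor, and that they can be crossed one at a time. The local notation of Section 3 is no longer in force.

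\subsection{Local estimates}
Fix a small $\eps>0$, and put $\eta=\sqrt\eps$ and $a=\log^{-2}(1/\eps)$. The letter $\delta$ denotes a positive quantity that depends only on $\eps$ and $N$ and tends to zero with $\eps$. It may change from line to line. In this subsection one can take $\delta=C\log^{-1/2}(1/\eps)$. Until Section 4.4, the constants $C,c$ do not depend on $\eps$.

Let $\A_0$ be Gaussian and set
$$Z_*=\{z:|\Psi_{\A_0}(z)|\leq\eta\sqrt n\}.$$
For a tensor $\A$ and a unit vector $x\in\R^J$, let $L$ be the derivative of $x\mapsto\A x^d$ on $\R^J\cap x^\perp$. Let $\sigma_i$ be the singular values of $L_J$, the part of $L$ with values in $\R^J$. The \emph{width} of a set of states is the diameter of the set of their $x$-components.

\begin{lemma}\label{reg}
With high probability, $\|\A_0\|\leq C\sqrt n$ and the following hold.
\begin{enumerate}[{\rm(a)}]
\item Every $z\in Z_*$ has at most $Cn/\log(1/\eps)$ indices with $\sqrt n\,x_i+w_i\leq\sqrt\eta$.
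\item If $\|\A-\A_0\|\leq2\eta\sqrt n$, then for all $J$ and $x$, at most $Can$ of the $\sigma_i$ are below $a\sqrt n$, and
$$e^{-\delta n}v_J\leq\prod\max(\sigma_i,a\sqrt n)\leq\prod(\sigma_i^2+a^2n)^{1/2}\leq e^{\delta n}v_J.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider the states with $|w|\leq C\sqrt n$ that have at least $\kappa n$ such indices. In the coordinates $(x,w/\sqrt n)$, they have an $\eta$-net of size $(C/\eta)^n\eta^{\kappa n/2}$. A given state satisfies $|\Psi_{\A_0}|\leq C\eta\sqrt n$ with probability at most $(C\eta)^n$. Take $\kappa$ to be a large multiple of $1/\log(1/\eps)$.

(b) For $\A=\A_0$ and fixed $(J,x)$, the matrix $L_J/\sqrt d$ is standard Gaussian of size $|J|\times(|J|-1)$. The quarter-circle law on $[0,2]$ has bounded density and logarithmic mean $-1/2$. This gives the claims for the expected logarithms of the products, and for an expected Lipschitz majorant of the count at level $2a\sqrt n$. These three statistics are $O(1/a)$-Lipschitz in the entries. As in \cite{GZ}, deviations of size $an$ thus have probability at most $2e^{-c(\eps)n^2}$. Take a union bound over $J$ and an $\eta$-net of vectors $x$. Passing to other $x$ and $\A$ moves each singular value by at most $C\eta\sqrt n$, which is harmless.
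\end{proof}

From now on, $\A_0$ is fixed and has these properties. For a state $z$, let $U(z,\tau)$ be the set of states $z'$ in the same stratum with $|x'-x|+|w'-w|/\sqrt n\leq C_1\tau/a$, where $C_1$ is a large constant.

\begin{lemma}\label{local}
\begin{enumerate}[{\rm(a)}]
\item If $\|\A-\A_0\|\leq\eta\sqrt n/2$, $0<\tau\leq\eps$ and $|\Psi_\A(z)|\leq a\tau\sqrt n$, then $U(z,\tau)\subset Z_*$ and
$$\int_{U(z,\tau)}\varphi_\tau(\Psi_\A)\,d\nu\geq e^{-\delta n}/\tau.$$
\item If $\|\A-\A_0\|\leq2\eta\sqrt n$ and $E\subset Z_*$ has width $t\leq20\eta$, then for all $b\in\R^n$ and $\tau>0$,
$$\int_E\varphi_\tau(\Psi_\A-b)\,d\nu\leq e^{\delta n}\tau^{-1}(1+t/\tau)^{Can}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The inclusion is immediate. Add $a\tau$ to each free coordinate of $(\sqrt n\,x,w)$ and renormalize $x$. Now $|\Psi_\A(z)|\leq Ca\tau\sqrt n$, and all these coordinates are at least $a\tau/2$. All but $Cn/\log(1/\eps)$ of them are at least $\sqrt\eta/2$.

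Use the chart $x'=(x+u)/|x+u|$, $w'=w+\omega$, with $u\in\R^J\cap x^\perp$ and $\omega\in\R^{J^c}$. The centred Gaussian measure
$$\varphi_\tau(Lu-\omega)\,e^{-a^2n|u|^2/2\tau^2}\,du\,d\omega$$
has mass $(2\pi\tau^2)^{-1/2}\prod(\sigma_i^2+a^2n)^{-1/2}$. After normalization, each $\sqrt n\,u_i$ and each $\omega_i$ has standard deviation at most $C\tau/a$.

Impose the conditions $|u|\leq2\tau/a$, $|Lu-\omega|\leq2\tau\sqrt n$, $|u_i|\leq x_i$ and $|\omega_i|\leq w_i$. The first two have probability at least $1/2$ each. A coordinate condition has probability at least $ca^2$ for an exceptional index, and at least $1-a$ otherwise. By the Gaussian correlation inequality \cite{Royen}, symmetric convex events are positively correlated, so all the conditions hold with probability at least $e^{-\delta n}$. When they hold, $\Psi_\A(z')=Lu-\omega+O(a\tau\sqrt n)$ and the chart has Jacobian at least $e^{-\delta n}$. Apply Lemma \ref{reg}(b).

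(b) Any two states of $E$ satisfy $|w-w'|\leq C\eta\sqrt n$. By Lemma \ref{reg}(a), their sets $J$ differ in at most $Cn/\log(1/\eps)$ indices. So $E$ meets at most $e^{\delta n}$ strata, and it suffices to treat one.

Integrate out $w$ and use the chart above at a point of $E$, with $|u|\leq2t$. Write $u=(u_1,u_2)$, where $u_2$ corresponds to the $m\leq Can$ singular values below $a\sqrt n$. For fixed $u_2$, project $(\A x'^d)_J$ onto the left singular space of the remaining singular values. The derivative of this map of $u_1$ is within $Ct\sqrt n$ of a constant matrix. Hence the map is injective, with Jacobian at least $(1-Ct/a)^ne^{-\delta n}v_J(a\sqrt n)^{-m}$. Integrating first in $u_1$ and then in $u_2$ gives the bound $e^{\delta n}\tau^{-1}(Cta\sqrt n/(\tau\sqrt m))^m$. Finally, $(Ca\sqrt{n/m})^m\leq e^{Ca^2n}$.
\end{proof}

Call a state \emph{$\gamma$-degenerate} for a tensor if one of its free coordinates, or one of the $\sigma_i$, is at most $\gamma$. Put $W=W_\eps(\A_0)$.

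\begin{lemma}\label{moments}
Let $\B$ be Gaussian and $\A=\A_0+\eps\B$. For $r>0$, put $d\xi_r=1_{Z_*}\varphi_r(\Psi_\A)\,d\nu$. Suppose that $r$ and $\gamma$ are exponentially small in $n$.
\begin{enumerate}[{\rm(a)}]
\item $\E\,\xi_r(Z_*)\leq2W$, and the expected $\xi_r$-mass of the $\gamma$-degenerate states is at most $n^C\gamma W$. This remains true if the coefficient of $\B$ is changed by an exponentially small amount.
\item If $r\geq e^{-n}$, then for every $E\subset Z_*$,
$$\E\,(\xi_r\otimes\xi_r)\{z\in E,\ |x-x'|\leq10\eta\}\leq e^{\delta n}r^{-1}\E\,\xi_r(E)+e^{-n^2}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The density of $\E\,\xi_r$ is at most $2\varphi_\eps(\Psi_{\A_0})$. On $Z_*$, this function changes by a bounded factor when a small free coordinate is increased by at most $n^{-2}$. This bounds the mass of the states with a small coordinate.

Given $\B x^d$, the matrix $L_J$ has independent normal entries of variance $d\eps^2$. Its least singular value is at least $n^{-1/2}$ times the least distance from a column to the span of the others. So it is at most $\gamma$ with probability $O(n^{3/2}\gamma/\eps)$.

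(b) Fix $z$ and condition on $\B x^d$. The conditional mean of $\A$ is $\widetilde\A=\A_0+\eps(\B x^d)\otimes x^{\otimes d}$. If $\|\widetilde\A-\A_0\|>2\eta\sqrt n$, then $|\Psi_\A(z)|>\eta\sqrt n$, and the total contribution of this case is at most $e^{-n^2}$.

Otherwise, the conditional mean of $\varphi_r(\Psi_\A(z'))$ is $\varphi_s(\Psi_{\widetilde\A}(z'))$, where
$$s^2=r^2+\eps^2(1-\ip x{x'}^{2d})\geq r^2+\eps^2|x-x'|^2/2.$$
Divide the states $z'$ into $O(n/a)$ sets on which $\tau/(1+a)\leq s\leq\tau$. Each has width at most $\min(20\eta,3\tau/\eps)$, and on it $\varphi_s\leq(1+a)^n\varphi_\tau$. Apply Lemma \ref{local}(b).
\end{proof}

\subsection{Exponentially accurate solutions}
Put $\eps_j=2^{-2^j}$. It suffices to prove Theorem \ref{main} along subsequences of $n$ on which $\Sigma_n(\eps_j)$ converges, say to $\Sigma(\eps_j)$, for every large $j$. These limits lie in $[\theta,C]$. We may therefore let $\eps$ tend to zero through values $\eps_j$ for which $(\Sigma(\eps)-\Sigma(\eps^2))^+\to0$. With high probability,
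\begin{equation}\label{flat}
e^{(\theta-\delta)n}\leq W\leq e^{\delta n}W_{\eps^2}(\A_0),\qquad W\leq e^{Cn}.
\end{equation}

Only finitely many quantities $\delta$ occur below, and none depends on the next choice. Choose $\zeta=\zeta(\eps)\geq a$ such that $\zeta\to0$ and $\delta/\zeta\to0$ for all of them. Put
$$r=e^{-\zeta n},\qquad\gamma=r^{1/100}.$$
Call an event \emph{likely} if the upper limit in $n$ of its failure probability tends to zero with $\eps$.

Let $Z_{**}=\{z:|\Psi_{\A_0}(z)|\leq\eps^{3/2}\sqrt n\}$. Choose a maximal family $(z_i)_{i\in I}$ in $Z_{**}$ whose $x$-components are $\eta$-separated. The sets $U_i=U(z_i,\eps)$ are disjoint. The complement of $Z_{**}$ contributes less than one to $W_{\eps^2}(\A_0)$. By Lemma \ref{local}(b) and \eqref{flat},
\begin{equation}\label{size}
|I|\geq e^{-\delta n}W.
\end{equation}

There is also a constant $c_0>0$, independent of $\eps$, such that with high probability
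\begin{equation}\label{spread}
\text{every ball of radius $c_0$ contains at most $e^{\theta n/4}$ of the points $x_i$, $i\in I$.}
\end{equation}
Indeed, let $\tau=\eps_j>\eps$, and consider a subset of $Z_{**}$ of width at most $2\sqrt\tau$. Apply Lemma \ref{local}(a), with $\tau^2$ in place of $\eps$, at the points of a maximal $\tau$-separated subset. Compare with Lemma \ref{local}(b), with $\tau$ in place of $\eps$, using the kernel $\varphi_{\tau^2}$ in both. This shows that the set splits into at most $e^{\delta(\tau)n}$ sets of width at most $2\tau$. The same comparison with the kernel $\varphi_\eps$ shows that a set of width $2\eta$ contains at most $e^{\delta(\eps)n}$ of the $z_i$. In these estimates $\delta(\eps_j)\leq C2^{-j/2}$, which is summable. Iterating from a large fixed $j$ proves \eqref{spread}.

\begin{lemma}\label{tilt}
Let $y$ be a random vector in the unit ball, let $\beta>0$, and let $h$ maximize $\log\E e^{\ip hy}-|h|^2/2\beta$. The law tilted by $e^{\ip hy}$ has density at most $e^{|h|}$ and mean $m=h/\beta$. Under this law, $\E e^{\ip u{y-m}}\leq e^{|u|^2/2\beta}$ for all $u$.
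\end{lemma}
\begin{proof}
Stationarity gives the mean. Comparing the value at $h$ with the values at $0$ and $h+u$ gives the two bounds.
\end{proof}

\begin{proposition}\label{noloss}
Let $\A=\A_0+\eps\B$ and $X_i=\xi_r(U_i)$. It is likely that $\sum_{i\in I}X_i\geq e^{-\delta n}W$.
\end{proposition}
\begin{proof}
We prove that every $I'\subset I$ with $|I'|\geq|I|/2$ carries a probability vector $p$, not depending on $\B$, such that
\begin{equation}\label{goal}
\PP\Big\{\sum p_iX_i<e^{-\delta n}\Big\}\leq C\zeta^{1/4}+o(1).
\end{equation}
This suffices. Add such vectors one at a time, always on the indices whose accumulated weight is less than one, until fewer than half of the indices remain. At least $|I|/2$ vectors are used, and no weight exceeds two. By Markov's inequality, it is likely that half of the vectors satisfy $\sum p_iX_i\geq e^{-\delta n}$. Now use \eqref{size}.

To prove \eqref{goal}, we expose part of $\B$ in two stages. The unexposed part will have correlations of order $\ip y{y'}^d$, with $y,y'$ centred and subgaussian.

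\emph{First exposure.} Apply Lemma \ref{tilt} with $\beta=\theta n/4$ to the uniform law on $\{x_i:i\in I'\}$. We obtain $p$, with $p_i\leq e^{-\theta n/2}$ and mean $m$. Let $P_1$ be the projection onto $m^\perp$, and put $y_i=P_1x_i$. Then
\begin{equation}\label{sub}
\sum p_ie^{\ip u{y_i}}\leq e^{|u|^2/2\beta}.
\end{equation}
By \eqref{spread}, the indices with $|y_i|<c_0/2$ have $p$-mass $o(1)$. We ignore them.

For a projection $P$, let $\B P$ be the tensor obtained by applying $P$ in the last $d$ indices of $\B$. Expose $\A_1=\A-\eps\B P_1$, which is independent of $\B P_1$. Put
$$\tau_i=\eps|y_i|^d\geq c\eps,\qquad V_i=\int_{U_i}\varphi_{\tau_i}(\Psi_{\A_1})\,d\nu.$$
The mean of the integrand is $\varphi_s(\Psi_{\A_0})$ with $s=\eps(1+O(\eta))$. So $\E V_i\geq e^{-\delta n}$ by Lemma \ref{local}(a).

The event $\|\A_1-\A_0\|>\eta\sqrt n$ has probability at most $e^{-cn/\eps}$, and contributes negligibly to this mean. Outside it, Lemma \ref{local}(b) gives $V_i\leq e^{\delta n}$. Applied with $2\tau_i$, the same lemma shows that the states with $|\Psi_{\A_1}|>3\tau_i\sqrt n$ contribute at most $e^{-n}$. Hence, with probability at least $e^{-\delta n}$, the other states contribute at least $e^{-\delta n}$. Moving $\B$ by $C\sqrt{\delta n}$ changes their contribution by a factor at most $e^{C\sqrt\delta\,n}$. By Gaussian concentration, and with a new $\delta$, we get $V_i\geq e^{-\delta n}$ with high probability, uniformly in $i$.

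Thus, with high probability, the set $I''$ of such indices has $p$-mass at least $1/2$. For $i\in I''$, put $g(z)=\Psi_{\A_1}(z)/\tau_i$ on $U_i$. Let $\pi_i$ be the probability measure proportional to $\varphi_{\tau_i}(\Psi_{\A_1})\,d\nu$ on $U_i\cap\{|g|\leq3\sqrt n\}$. Lemma \ref{local}(b), with $b=\tau_iu$, gives
\begin{equation}\label{gsub}
\int e^{\ip ug}\,d\pi_i\leq e^{\delta n+|u|^2/2}.
\end{equation}

\emph{Second exposure.} Let $\pi'$ be the normalized mixture $\sum_{I''}p_i\pi_i$. By \eqref{sub},
$$\log\int e^{\ip u{P_1x}}\,d\pi'\leq\log2+|u|^2/2\beta+\eta|u|.$$
Apply Lemma \ref{tilt} to $P_1x$ with $\beta/4$. The maximizer satisfies $|h|\leq\eta\beta$. So the new law has density at most $e^{\delta n}$, and its mean $m'$ satisfies $|m'|\leq4\eta$.

Let $P$ be the projection onto $\{m,m'\}^\perp$, and put $y=Px$. Under the new law, $\E e^{\ip uy}\leq e^{2|u|^2/\beta}$, and $|P_1x-y|\leq5\eta$ with high probability. Let $\pi$ be the new law conditioned on the last event.

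Now expose $\A_2=\A-\eps\B P$. With high probability $\|\B P_1-\B P\|\leq C\sqrt n$, and we work on this event. Then $|\Psi_{\A_2}-\Psi_{\A_1}|\leq C\eps\eta\sqrt n$ on the support of $\pi$. Put
$$\tau(z)^2=r^2+\eps^2|y|^{2d},\qquad Y(z)=\frac{\varphi_r(\Psi_\A(z))}{\varphi_{\tau(z)}(\Psi_{\A_2}(z))}.$$
Given everything exposed, $Y(z)$ has mean one. On $U_i$ we have $\tau(z)=\tau_i(1+O(\eta))$, and hence
\begin{equation}\label{dom}
Y\,d\pi\leq e^{\delta n}p_i\,d\xi_r.
\end{equation}

\emph{The second moment of $\int Y\,d\pi$.} By \eqref{sub}, the pairs $(i,i')$ with $|\ip{y_i}{y_{i'}}|\geq\zeta^{1/3}$ have $p\otimes p$-mass at most $2e^{-\beta\zeta^{2/3}/2}$. Lemmas \ref{local}(b) and \ref{moments}(b) give $\E X_iX_{i'}\leq e^{(\delta+\zeta)n}$. By \eqref{dom}, these pairs contribute $o(1)$ in expectation.

For the other pairs, $|\ip y{y'}|\leq2\zeta^{1/3}$. The conditional mean of $Y(z)Y(z')$ is a product of $n$ Mehler kernels \eqref{mehler}, with
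$$\Gamma=\frac{\eps^2\ip y{y'}^d}{\tau(z)\tau(z')}.$$
Since $d\geq2$, we have $|\Gamma|\leq C\ip y{y'}^2$. The conditional mean is at most
$$\exp\big(n\Gamma^2+2|\Gamma|(|\ip g{g'}|+C\eta n)\big)\leq e^{C\zeta^{2/3}n}.$$
By \eqref{gsub}, the pairs with $|\ip g{g'}|\geq\zeta^{1/4}n$ have $\pi\otimes\pi$-mass at most $e^{\delta n-\zeta^{1/2}n/18}$. They contribute $o(1)$. For the remaining pairs the conditional mean is at most $\exp(C\zeta^{1/4}n\ip y{y'}^2)$. By the subgaussian bound on $y$, its integral is at most $1+C\zeta^{1/4}+o(1)$.

Chebyshev's inequality and \eqref{dom} now prove \eqref{goal}.
\end{proof}

\subsection{Walls}
Fix $\A=\A_0+\eps\B$ with $\|\B\|\leq C\sqrt n$. Consider the states that are not $\gamma$-degenerate for $\A$ and satisfy $|\Psi_\A|\leq\sqrt r=\gamma^{50}$. Among them choose a maximal family in which any two states of the same stratum are at distance more than $\gamma^2$. From now on, $z_j=(x_j,w_j)$ denotes the members of this family. Distinct members satisfy $|x_i-x_j|\geq\gamma^3$.

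The derivative of $\Psi_\A$ at $z_j$ has rank $n-1$ and least singular value at least $\gamma^{3/2}$. Let $e_j$ be a unit normal to its range. Second derivatives are $O(\sqrt n)$. By the inverse function theorem, whenever $|\widetilde\A-\A|\leq\sqrt r$, the equation
$$\Psi_{\widetilde\A}(z)=g\,e_j$$
has exactly one solution $(z,g)$ with $z$ in the stratum of $z_j$ and $|z-z_j|\leq\gamma^2$. It satisfies $|z-z_j|\leq\gamma^{48}$. Writing $g=g_j(\widetilde\A)$, we have
\begin{equation}\label{grad}
|\nabla g_j-\N_j|\leq\gamma^{40},\qquad \N_j=e_j\otimes x_j^{\otimes d}.
\end{equation}

We call $\{g_j=0\}$ the $j$th \emph{wall}. By maximality, every zero of $\Psi_{\widetilde\A}$ that is not $\gamma$-degenerate for $\A$ is the solution attached to a wall through $\widetilde\A$. The image of the $\gamma^2$-neighbourhood of $z_j$ is almost orthogonal to $e_j$, so $|g_j(\A)|\leq2|\Psi_\A(z)|$ on that neighbourhood. Also, since $|\ip{\N_i}{\N_j}|\leq\ip{x_i}{x_j}$,
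\begin{equation}\label{angle}
\sin\angle(\N_i,\N_j)\geq|x_i-x_j|/2.
\end{equation}

\begin{lemma}\label{jump}
The sign of $e_j$ can be chosen so that the following holds. Suppose that $g_j$ increases from negative to positive, with positive derivative, along a segment in the above ball. Suppose also that the only zero of $\Psi$ along the segment is the one attached to the $j$th wall. Then the degree increases by one.
\end{lemma}
\begin{proof}
Parametrize the segment by $\A(t)$, $1\leq t\leq2$, and keep $\A(t)$ constant for $t\leq1$ and for $t\geq2$. The map $u\mapsto M_{\A(|u^+|)}(u)$ has local degree $\deg\A(1)$ at the origin, and degree $\deg\A(2)$ on a large ball. It has exactly one other zero. In the coordinates $u=tx-t^dw$, the map equals $t^d\Psi_{\A(t)}(z)$. At that zero,
$$\det[\partial_z\Psi,\partial_t\Psi]=\frac{dg_j}{dt}\,\det[\partial_z\Psi,e_j].$$
The last determinant has constant sign near $z_j$, and this sign is reversed with $e_j$.
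\end{proof}

Let $M(\rho)$ be the number of walls with $|g_j(\A)|\leq\rho$. Call two walls \emph{neighbours} if $|x_i-x_j|\leq\eta$.

\begin{lemma}\label{walls}
There is a deterministic $\rho\in[nr,nr\gamma^{-1/2}]$ such that the following are likely, where $M=M(\rho)$.
\begin{enumerate}[{\rm(a)}]
\item $M\geq e^{-\delta n}rW$, and only $o(M)$ walls have more than $1/r$ neighbours.
\item $M(t\rho)\leq(et)^{1/\eps}M$ for all $t\geq1$.
\item Let $\G$ be an independent Gaussian tensor, $\A'=\A+\rho\G$ and $s=\gamma^{-3/4}/W$. Let $B$ be the event that some state that is $2\gamma$-degenerate for $\A'$ has $|\Psi_{\A'}|\leq s$. Then $\PP\{B\mid\A_0,\A\}=o(1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Lemma \ref{moments} and Markov's inequality, with high probability $\sum X_i^2\leq e^{\delta n}W/r$, and the $\gamma$-degenerate states have $\xi_r$-mass at most $n^C\gamma W$. The states with $|\Psi_\A|>nr/2$ have mass at most $(C/r)^ne^{-n^2/8}=o(1)$. Proposition \ref{noloss} and the Cauchy--Schwarz inequality now show that at least $e^{-\delta n}rW$ of the sets $U_i$ contain a nondegenerate state with $|\Psi_\A|\leq nr/2$. These states belong to different walls. Hence $M(nr)\geq e^{-\delta n}rW$.

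The sets $U(z_j,\sqrt r)$ are disjoint, and each has $\xi_{\sqrt r}$-mass at least $e^{-\delta n}/\sqrt r$. By Lemma \ref{moments}(b), with high probability there are at most $e^{\delta n}\sqrt r\,W$ ordered pairs of neighbours, equal pairs included. This proves (a). It also shows that the total number of walls is at most $M(nr)/r$.

(b) The sequence $b_i=\log M(e^inr)$, $i\geq0$, is nondecreasing and grows by at most $\zeta n$ in total. By a greedy covering, at most $\eps\zeta n$ indices $i$ admit an $l\geq1$ with $b_{i+l}-b_i>l/\eps$. Averaging over $0\leq i\leq\zeta n/200$ gives a deterministic index for which (b) is likely.

(c) Suppose that $B$ occurs at the state $z$ and that $\|\A'-\A_0\|\leq\eta\sqrt n/2$. All states of $U(z,s)$ are $3\gamma$-degenerate for $\A'$. The integral of $\varphi_s(\Psi_{\A'})$ over this set is at least $e^{-\delta n}/s$. By Lemma \ref{moments}(a),
$$\PP\{B\mid\A_0\}\leq e^{\delta n}n^Cs\gamma W+o(1)=o(1).$$
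Apply Markov's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
Fix $\A_0$ and $\A$ satisfying Lemma \ref{walls}, and put $D(\G)=\deg(\A+\rho\G)$. Constants may now depend on $\eps$, and all estimates are uniform in $\A_0$ and $\A$. We have $M\geq e^{\theta n/2}$, and there are at most $e^{Cn}$ walls. The event $|\G|>n^N$ has probability at most $e^{-n^2}$, so it can be ignored.

Put $f_j(\G)=g_j(\A+\rho\G)/\rho$ and $t_j=f_j(0)$. By \eqref{grad}, $f_j$ is $\gamma^{39}$-close in $C^1$ to the affine function $t_j+\ip{\N_j}\G$. All sines in \eqref{angle} are at least $\gamma^3/2$. We may therefore change variables on lines and planes to compute densities of one or two of the $f_j$ from these affine functions, with relative error $o(1)$. In particular, for $i\neq j$ and $h,h'=O(1/M)$,
\begin{equation}\label{two}
\PP\{|f_j|\leq h,\ |f_i|\leq h'\}\leq\frac{Chh'\,e^{-t_i^2/2}}{|x_i-x_j|}+e^{-n^2}.
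\end{equation}

\emph{Almost orthogonal directions.} By Lemma \ref{walls}(b), the operator $\sum_ie^{-t_i^2/2}\N_i\otimes\N_i$ on $T_{N,n}$ has trace at most $CM$. Let $V$ be the span of its $\lceil\sqrt n\rceil$ leading eigenvectors, and let $P$ be the projection onto $V^\perp$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{orth}
\sum_ie^{-t_i^2/2}|\ip{\N_i}{P\N_j}|\leq Cn^{-1/4}M\qquad\text{for every }j.
\end{equation}

Consider the walls with at most $1/r$ neighbours. By \eqref{angle} and a covering argument, at most $e^{o(n)}/r$ of their normals lie within $\eta/10$ of any given subspace of dimension at most $\dim V+1$. Let $I_0$ consist of those with $|t_j|\leq1$ and $|P\N_j|\geq\eta/10$. Then $|I_0|=(1-o(1))M$.

\emph{Counting nearby walls.} Fix $\lambda\geq1$, and put
$$h=\lambda/M,\qquad E_j^\pm=\{0<\pm f_j<h\},\qquad S^\pm=\sum_{j\in I_0}1_{E_j^\pm}.$$
Let $\G_V$ be the component of $\G$ in $V$. Let $p_j\leq C$ be the conditional density of $t_j+\ip{\N_j}\G$ at zero, given $\G_V$. Put $\Lambda=h\sum_{I_0}p_j$. We have $\PP\{E_j^\pm\mid\G_V\}=h(p_j+o(1))$.

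Let $i,j\in I_0$ be distinct. If $\N_i$ is at distance more than $\eta/10$ from $V+\R\N_j$, then the Gram determinant of $P\N_i,P\N_j$ is bounded below. In this case
$$\PP\{E_i^\pm\cap E_j^\pm\mid\G_V\}=h^2\big(p_ip_j+O(|\ip{\N_i}{P\N_j}|)+o(1)\big).$$
There are at most $Me^{o(n)}/r$ other pairs. By \eqref{two}, the sum of their probabilities is at most $e^{o(n)}/(Mr\gamma^3)=o(1)$. Together with \eqref{orth}, this gives
\begin{equation}\label{var}
\E(S^\pm-\Lambda)^2\leq C\lambda+o(1),
\end{equation}
where $C$ does not depend on $\lambda$.

For $T>1$, with probability at least $1-2/T^2$, half of the $j\in I_0$ satisfy $|\ip{\N_j}{\G_V}|\leq T$. Hence there is $c_T>0$, independent of $\lambda$, such that
\begin{equation}\label{low}
\PP\{\Lambda<c_T\lambda\}\leq2/T^2.
\end{equation}

\emph{Crossing one wall.} For $j\in I_0$, translate $\G$ by $hP\N_j/|P\N_j|^2$. This preserves $\G_V$ and changes the Gaussian density by a factor $1+o(1)$. It increases $f_j$ by $h(1+o(1))$. So it maps $E_j^-$ onto $E_j^+$, up to probability $o(h)$.

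Another wall $i$ can meet the translation segment only if
$$|f_i(\G)|\leq Ch\big(|\ip{\N_i}{P\N_j}|+\gamma^{40}\big).$$
Sum the probabilities that this occurs together with $E_j^-$, over all $j\in I_0$ and $i\neq j$. By \eqref{two} and \eqref{orth}, the pairs that are not neighbours contribute $O(n^{-1/4})$. The neighbours contribute $O(1/(Mr\gamma^3))$.

The corresponding segment of tensors has length at most $C\rho h$, which is less than $s$ by Lemma \ref{walls}(a). Thus a zero along it that is $\gamma$-degenerate for $\A$ forces the event $B$. By \eqref{var} and Lemma \ref{walls}(c), $\E[S^-1_B]=o(1)$.

In all remaining cases, Lemma \ref{jump} shows that the translation increases $D$ by one. Therefore, uniformly over measurable $\psi$ with $|\psi|\leq1$,
$$\E[\psi(D,\G_V)S^+]=\E[\psi(D+1,\G_V)S^-]+o(1).$$
Let $\chi:\mathbb Z\to[-1,1]$, and take $\psi=\chi(D)\min(1,c_T\lambda/\Lambda)$. By \eqref{var} and \eqref{low},
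$$|\E\chi(D+1)-\E\chi(D)|\leq\frac4{T^2}+\frac C{c_T\sqrt\lambda}+o(1),$$
uniformly in $\chi$. Let $n\to\infty$, then $\lambda\to\infty$, and then $T\to\infty$. The conditional total variation distance between $D$ and $D+1$ tends to zero.

Finally, $\A_0+\eps\B+\rho\G$ is a deterministic positive multiple of a Gaussian tensor. So the unconditional law of $D$ is the law in Theorem \ref{main}, for every $\eps$. The conditions imposed on $\A_0$ and $\A$ are likely. Letting $\eps\to0$ completes the proof.\qed

\section{Concluding remarks}
For every fixed order at least three, a large Gaussian tensor has nonzero degree with high probability. It then makes the complementarity problem solvable for all lower-order terms. Its degree is also different from one with high probability, so existence criteria that force degree one cannot account for this. The proof gives no rate of convergence and uses the full Gaussian law. The following questions are not answered here.
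\begin{enumerate}[(a)]
\item Does $|\deg\A|$ grow exponentially with the dimension, and is the normalized degree asymptotically normal?
\item Does Theorem \ref{main} hold for symmetric Gaussian tensors, or for other distributions of the entries?
\item How much Gaussian noise must be added to a given tensor before its degree is nonzero with high probability?
\item For a Gaussian tensor of order three and $q=-\mathbf 1$, can a solution be found in polynomial time?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AC} D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, Proc. FOCS, 2008.
\bibitem{CQW} M. Che, L. Qi and Y. Wei, Stochastic $R_0$ tensors to stochastic tensor complementarity problems, arXiv:1808.03436.
\bibitem{CF} X. Chen and M. Fukushima, Expected residual minimization method for stochastic linear complementarity problems, Math. Oper. Res. 30 (2005).
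\bibitem{DS} J. Ding and N. Sun, Capacity lower bound for the Ising perceptron, Proc. STOC, 2019.
\bibitem{EM} A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, IEEE Trans. Inform. Theory 68 (2022).
\bibitem{Eldan} R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, Probab. Theory Related Fields 176 (2020).
\bibitem{FCF} H. Fang, X. Chen and M. Fukushima, Stochastic $R_0$ matrix linear complementarity problems, SIAM J. Optim. 18 (2007).
\bibitem{Gowda} M. S. Gowda, Polynomial complementarity problems, arXiv:1609.05267.
\bibitem{GZ} A. Guionnet and O. Zeitouni, Concentration of the spectral measure for large matrices, Electron. Commun. Probab. 5 (2000).
\bibitem{Hieu} V. T. Hieu, On the $R_0$-tensors and the solution map of tensor complementarity problems, arXiv:1807.00320.
\bibitem{MS} A. Montanari and E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.
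\bibitem{PN} T.-S. Pham and C. H. Nguyen, Complementary problems with polynomial data, arXiv:1908.00332.
\bibitem{RR} A. R\"ollin and N. Ross, Local limit theorems via Landau--Kolmogorov inequalities, Bernoulli 21 (2015).
\bibitem{Ros} V. Ros, F. Roy, G. Biroli, G. Bunin and A. M. Turner, Generalized Lotka--Volterra equations with random, nonreciprocal interactions: the typical number of equilibria, Phys. Rev. Lett. 130 (2023).
\bibitem{Royen} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014).
\bibitem{SS} M. Shub and S. Smale, Complexity of Bezout's theorem II: volumes and probabilities, in Computational Algebraic Geometry, Birkh\"auser, 1993.
\bibitem{SQ} Y. Song and L. Qi, Properties of tensor complementarity problem and some classes of structured tensors, Ann. Appl. Math. 33 (2017).
\bibitem{Subag} E. Subag, Concentration for the zero set of large random polynomial systems, arXiv:2303.11924.
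\bibitem{WHB} Y. Wang, Z.-H. Huang and X.-L. Bai, Exceptionally regular tensors and tensor complementarity problems, arXiv:1508.06422.
\end{thebibliography}
\end{document}
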